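\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The convergence radius of growth rate expansions of random matrix products for almost all sampling probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The growth rate of a random matrix product is often computed as a power series in the disorder strength $\beta$. We ask how far this series converges, and whether the answer depends on the sampling probabilities. Consider finitely many $d\times d$ matrices, polynomial in $\beta$, which reduce at $\beta=0$ to a matrix with a simple dominant eigenvalue. Call a complex $\beta$ critical if some finite product of them has no such eigenvalue. For all probabilities, the series continues analytically to every simply connected domain around the origin that contains no critical value. We prove the converse for all probabilities outside a pluripolar set, which has measure zero, provided the matrices are irreducible and, when $d>2$, satisfy one of two nondegeneracy conditions. The radius of convergence is then the distance to the critical values, and so is independent of the probabilities. As an application, at each nonzero coupling and for almost all probabilities, the integrated density of states of the Anderson--Bernoulli chain is nowhere analytic on the spectrum.
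\end{abstract}
\maketitle

\section{INTRODUCTION}
\label{sec:intro}

Free energies of disordered spin chains, inverse localization lengths and growth rates of random sequences are all given by the maximum Lyapunov exponent (MLE) of a random matrix product~\cite{cpv}. Exact values are rare, and much of what is known comes from expansions in a small parameter. It is therefore useful to know where these expansions stop converging.

Sufficient conditions for convergence are well developed. Ruelle~\cite{ruelle} proved that the MLE is analytic in the matrices when there is a dominant direction, and Cai, Duarte and Klein~\cite{cdk} recently extended this to Banach spaces. Explicit domains of analyticity were found by Peres~\cite{peres} in the probabilities, by Han and Marcus~\cite{hm} for hidden Markov chains, and by Thiam~\cite{thiam} jointly in the matrices and the probabilities. These results bound the radius of convergence from below. In the other direction, Halperin's argument~\cite{st} and its extension by Bezerra and Duarte~\cite{bd} limit the H\"older exponent for real $2\times2$ matrices. The bound of~\cite{bd} excludes analyticity only when the entropy of the probabilities is smaller than the MLE. For holomorphic families of M\"obius groups, Deroin and Dujardin~\cite{dd} determined where the MLE fails to be harmonic. Such a failure does not by itself bound the radius, since a series may continue beyond the region where it represents the MLE, as happens in Lloyd's model~\cite{lloyd}.

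Bao, Lu and Lan~\cite{bll} used generating functions to expand the MLE of products of $A_0\pm\beta B$ in powers of $\beta$. They repeated the computation for several probabilities of the two signs, and reported that the range of agreement with simulation changes with the probability. This raises a question that we have not found in the literature: what is the radius of convergence, and how does it vary with the probabilities? Under an irreducibility assumption, and a nondegeneracy assumption in dimensions above two, we show that outside a null set of probabilities it does not vary at all. It is the infimum of $|\beta|$ over the complex $\beta$ at which some finite product, however unlikely, loses its simple dominant eigenvalue. Thus rare sequences fix the singularities, in the spirit of Griffiths~\cite{griffiths}. The difficulty is to show that the singularities of infinitely many products do not cancel. We do this by making the probabilities complex and moving the problem to the dilute limit.

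Section~\ref{sec:form} recalls the generating functions, states the theorem and proves its easy half. Section~\ref{sec:prob} shows that a continuation in $\beta$ for a non-pluripolar set of probabilities spreads, meromorphically, to all complex weights. Sections~\ref{sec:dil} and~\ref{sec:roots} analyze the dilute limit and complete the proof. Section~\ref{sec:app} treats two examples from~\cite{bll}, closed forms, and the Ising and Anderson chains. The remaining problems are discussed in section~\ref{sec:dis}.

\section{Formulation with complex weights}
\label{sec:form}

\subsection{A review of the generating functions}

Let $A_1(\beta),\dots,A_k(\beta)$ be $d\times d$ matrices whose entries are complex polynomials in $\beta$, with $k,d\ge2$. They need not be invertible. A matrix is \emph{proximal} if it has an algebraically simple eigenvalue that exceeds all the others in modulus. We assume throughout that, in some basis,
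\begin{equation}
A_i(0)=\begin{pmatrix}t_i&0\\0&C_i\end{pmatrix},\qquad \|C_i\|<|t_i|,\qquad i=1,\dots,k,
\label{eq:stand}
\end{equation}
where $t_i$ is a scalar and the norm is the Euclidean operator norm. This holds whenever all the $A_i(0)$ equal one proximal matrix. The matrices are sampled independently with probabilities $p=(p_1,\dots,p_k)$. We write
\[
H=\Big\{p\in\C^k:\sum_i p_i=1\Big\},\qquad \Delta=H\cap[0,1]^k,\qquad D_r=\{\beta\in\C:|\beta|<r\}.
\]
For a word $w=w_1\cdots w_n$ of length $|w|=n$, put $A_w=A_{w_1}\cdots A_{w_n}$ and $p_w=p_{w_1}\cdots p_{w_n}$.

Let $\B$ be the unit ball of $\C^{d-1}$. The action on row vectors,
\[
(1,z)A_w=a_w(z)\,(1,g_w(z)),
\]
defines a scalar function $a_w$ and a map $g_w$. By Eq.~(\ref{eq:stand}) we can fix $r>0$ and $\theta<1$ such that, for $|\beta|\le r$, we have $|a_i/t_i-1|\le1/2$ on $\overline\B$ and $g_i$ is a $\theta$-Lipschitz map of $\overline\B$ into $\theta\B$. Choose holomorphic branches of $\ln a_i$, and define $\ln a_w$ by $\ln a_{uv}=\ln a_u+(\ln a_v)\circ g_u$. The contraction gives
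\begin{equation}
|\ln a_w(z)-\ln a_w(z')|\le C
\label{eq:dist}
\end{equation}
uniformly in $w$, in $z,z'\in\overline\B$ and in $\beta\in D_r$.

For nonempty $w$, the map $g_w$ has a fixed point $z_w$, and $\mu_w=a_w(z_w)$ is an eigenvalue of $A_w$. The ratios of the other eigenvalues to $\mu_w$ are the eigenvalues of the derivative of $g_w$ at $z_w$. Hence $A_w$ is proximal on $D_r$.

The generating functions of~\cite{bll} are
\[
f_0=\sum_ip_i\ln a_i,\qquad f_{n+1}=Tf_n,\qquad Tf=\sum_ip_i\,f\circ g_i .
\]
They make sense for every $p\in H$, and satisfy
\begin{equation}
f_0+\dots+f_{n-1}=\sum_{|w|=n}p_w\ln a_w .
\label{eq:sum}
\end{equation}
We let $T$ act on holomorphic functions, where it is compact, as in Pollicott's work~\cite{pollicott}.

\begin{lemma}\label{lem:mero}
On a neighborhood of $D_r\times\Delta$ in $D_r\times H$, the functions $f_n$ converge locally uniformly to a holomorphic function $\lambda(\beta,p)$ that is independent of $z$. It extends meromorphically to all of $D_r\times H$.
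\end{lemma}

\begin{proof}
Let $X$ be the Banach space of bounded holomorphic functions on $\B$. On the subspace of functions vanishing at $0$, put $Kf=Tf-(Tf)(0)$. Since $g_i(\B)\subset\theta\B$, the operators $T$ and $K$ are compact and depend holomorphically on $(\beta,p)$. Write $\tilde f=f-f(0)$. As $T1=1$,
\[
T^nf-(T^nf)(0)=K^n\tilde f,\qquad (T^{n+1}f)(0)-(T^nf)(0)=(TK^n\tilde f)(0).
\]
For $p\in\Delta$, the contraction and Cauchy's estimate give $\|K^n\|=O(\theta^n)$. The spectral radius of $K$ is therefore less than $1$ on a neighborhood of $D_r\times\Delta$. There, locally uniformly and in the norm of $X$,
\begin{equation}
T^nf\longrightarrow f(0)+\big(T(1-K)^{-1}\tilde f\big)(0).
\label{eq:limit}
\end{equation}
Near any point of $D_r\times H$, a Riesz projection splits $K$ holomorphically into a finite matrix and a part of spectral radius less than $1$. So $1-K$ fails to be invertible exactly where a finite determinant vanishes. This is a proper analytic subset of the connected set $D_r\times H$, and $(1-K)^{-1}$ is meromorphic by Cramer's rule. Take $f=f_0$ in Eq.~(\ref{eq:limit}).
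\end{proof}

By Eq.~(\ref{eq:dist}), $\|A_w\|$ is comparable to $|a_w(0)|$. So Eq.~(\ref{eq:sum}) shows that $\re\lambda(\beta,p)$ is the MLE for $\beta\in D_r$ and $p\in\Delta$. The Taylor series of $\lambda(\cdot,p)$ at $0$ is the expansion studied in~\cite{bll}.

\subsection{The domain of convergence}

Call $\beta\in\C$ \emph{critical} if $A_w(\beta)$ is not proximal for some nonempty word $w$, and put
\[
R_*=\inf\{|\beta|:\beta\text{ is critical}\}\in(0,\infty].
\]
The family is \emph{irreducible} if, for at least one $\beta$, the $A_i(\beta)$ have no common invariant subspace other than $0$ and $\C^d$. By Burnside's theorem their products then span all matrices at that $\beta$, and hence at all but finitely many $\beta$. We shall also assume one of the following conditions.
\begin{itemize}
\item[(H1)] $d=2$.
\item[(H2)] There are only finitely many $\beta\in\C$ at which none of $A_1(\beta),\dots,A_k(\beta)$ is proximal.
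\item[(H3)] The characteristic polynomial of some $A_i$ is irreducible over $\C(\beta)$ and has a doubly transitive Galois group.
\end{itemize}
For instance, (H3) holds if that polynomial is irreducible and its discriminant has only simple zeros. The group is then transitive and generated by transpositions, so it is the full symmetric group.

A subset of $H$ is \emph{pluripolar} if it lies in the set where some plurisubharmonic function, not identically $-\infty$, equals $-\infty$. A countable union of pluripolar sets is pluripolar. A pluripolar subset of $\Delta$ has Lebesgue measure zero, and for $k=2$ it has Hausdorff dimension zero.

\begin{theorem}\label{thm:main}
Assume Eq.~(\ref{eq:stand}), and let $V$ range over the simply connected domains in $\C$ that contain $0$.
\begin{itemize}
\item[(a)] If $V$ contains no critical value, then $\lambda(\cdot,p)$ continues holomorphically to $V$ for every $p\in\Delta$.
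\item[(b)] Suppose that the family is irreducible and satisfies (H1), (H2) or (H3). There is a pluripolar set $\mathcal E\subset\Delta$ such that, for $p\in\Delta\setminus\mathcal E$, the function $\lambda(\cdot,p)$ does not continue holomorphically to any $V$ that contains a critical value.
\end{itemize}
In particular, the radius of convergence is at least $R_*$ for every $p\in\Delta$. Under the assumptions of (b), it equals $R_*$ for every $p\in\Delta\setminus\mathcal E$.
\end{theorem}

Part (a) is a variant of Ruelle's theorem and follows from a normal family argument. The new content is part (b).

\begin{proof}[Proof of (a)]
Each dominant eigenvalue $\mu_w$ is holomorphic and has no zero on $V$. So the branch $\ln\mu_w=\ln a_w(z_w)$ continues to $V$. The real parts of the functions
\[
\frac1n\sum_{|w|=n}p_w\ln\mu_w
\]
are at most $\ln\max_i\|A_i(\beta)\|$. Near $0$ these functions converge to $\lambda(\cdot,p)$, by Eqs.~(\ref{eq:dist}) and~(\ref{eq:sum}). By the theorems of Montel and Vitali they converge locally uniformly on $V$.
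\end{proof}

\section{Continuation in the probabilities}
\label{sec:prob}

We use two classical results from several complex variables.
\begin{itemize}
\item[(BT)] Let $u$ be the supremum of a family of plurisubharmonic functions that is locally bounded above, and let $u^*$ be its upper semicontinuous regularization. Then $\{u<u^*\}$ is pluripolar (Bedford and Taylor~\cite{bt}).
\item[(L)] A meromorphic function on a domain in $\C^n$ extends meromorphically to the envelope of holomorphy (Levi's theorem, see~\cite{ks}). For a complete Reinhardt domain, this envelope is the logarithmically convex hull.
\end{itemize}
Let $E_V$ be the set of $p\in\Delta$ for which $\lambda(\cdot,p)$ continues holomorphically to $V$. The next argument is of the type used for Hartogs' theorem on separate analyticity. It loses no part of $V$, because Lemma~\ref{lem:mero} holds on the whole of $H$.

\begin{lemma}\label{lem:cross}
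Let $V\ni0$ be a bounded simply connected domain. If $E_V$ is not pluripolar, then $\lambda$ continues meromorphically to $V\times H$.
\end{lemma}

\begin{proof}
Let $\varphi:D_1\to V$ be a Riemann map with $\varphi(0)=0$. Choose $r_0\in(0,1)$ with $\varphi(\overline{D_{r_0}})\subset D_r$. Choose a connected neighborhood $W$ of $\Delta$ in $H$ such that
\[
\lambda(\varphi(\xi),p)=\sum_{n\ge0}c_n(p)\,\xi^n
\]
is bounded and holomorphic on $D_{r_0}\times W$. By Cauchy's estimate, the functions $m^{-1}\ln|c_m|$, $m\ge1$, are uniformly bounded above on $W$. Put $u_n=\sup_{m\ge n}m^{-1}\ln|c_m|$. By (BT) there is a point $p^0\in E_V$ with $u_n^*(p^0)=u_n(p^0)$ for all $n$.

Let $\delta>0$ be small. The series at $p^0$ converges in $D_1$, so $u_n^*(p^0)<\delta$ for some $n$. By semicontinuity, $u_n^*<\delta$ on a polydisc $W_0\subset W$ centered at $p^0$. Hence the series converges locally uniformly on $D_{e^{-\delta}}\times W_0$. Together with Lemma~\ref{lem:mero}, this defines a meromorphic function on
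\[
(D_{r_0}\times H)\cup(D_{e^{-\delta}}\times W_0).
\]
This is a complete Reinhardt domain centered at $(0,p^0)$. Its logarithmically convex hull is $D_{e^{-\delta}}\times H$. Apply (L) and let $\delta\to0$.
\end{proof}

\section{Dilute expansion}
\label{sec:dil}

In this section and the next, the family is irreducible, and $V\ni0$ is a domain such that $\lambda$ continues meromorphically to $V\times H$. Our aim is to show that $V$ contains no critical value.

\subsection{Expansion in clusters of impurities}

Regard the letters $2,\dots,k$ as impurities in a chain of letters $1$. Put $y=(p_2,\dots,p_k)$, so that $p_1=1-p_2-\dots-p_k$, and expand at $y=0$:
\[
\lambda(\beta,p)=\sum_\alpha\lambda_\alpha(\beta)\,y^\alpha .
\]
By Lemma~\ref{lem:mero}, the polar set of $\lambda$ does not contain $V\times\{y=0\}$. Therefore \emph{every $\lambda_\alpha$ is meromorphic on $V$}. Expansions in the concentration are classical~\cite{lgp}. We need a form of them that is valid to all orders.

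Let $\Omega_i$ be the component containing $0$ of the open set $\{\beta\in V:A_i(\beta)\text{ is proximal}\}$. On $\Omega_1$, let $\mu$ be the dominant eigenvalue of $A_1$ and let $P$ be its spectral projection, which has rank one. Put
\[
Z_w=\mu^{-|w|}\tr(PA_w).
\]
Then $Z_{1w}=Z_{w1}=Z_w$, and $Z_w=1$ for the empty word. A \emph{cluster} is a nonempty word that begins and ends with an impurity. For impurities $i,j$ and any word $u$, possibly empty, define
\[
Y_i=Z_i,\qquad Y_{iuj}=\frac{Z_{iuj}\,Z_u}{Z_{iu}\,Z_{uj}} .
\]
Let $m(w)$ be the vector that counts the impurities of each type in $w$, and let $c_{w,\alpha}$ be the coefficient of $y^\alpha$ in $p_w$. This coefficient vanishes unless $m(w)\le\alpha$. It equals $1$ if $m(w)=\alpha$, and it is $O(|w|^{|\alpha|})$.

\begin{lemma}\label{lem:cluster}
Near $\beta=0$ we have $\lambda_0=\ln\mu$ and, for $\alpha\ne0$,
\begin{equation}
\lambda_\alpha'=\sum_{\text{clusters }w}c_{w,\alpha}\,\frac{Y_w'}{Y_w},
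\label{eq:cluster}
\end{equation}
where a prime denotes $d/d\beta$ and the terms are grouped by length.
\end{lemma}

\begin{proof}
Recall that $z_1$ is the fixed point of $g_1$ and that $\ln\mu=\ln a_1(z_1)$. Define
\[
\chi(z)=\sum_{n\ge0}\big[\ln a_1(g_1^n(z))-\ln\mu\big],\qquad
\ell_w=\ln a_w(z_1)+\chi(g_w(z_1))-|w|\ln\mu .
\]
Then $\chi\in X$, $\ell_{1w}=\ell_{w1}=\ell_w$, and $\ell_w=0$ for the empty word. Since $(A_1/\mu)^n\to P$,
\[
e^{\ell_w}=\lim_{n\to\infty}\mu^{-|w|-n}a_{w1^n}(z_1)=Z_w .
\]
Put $S_n=\sum_{|w|=n}p_w\ell_w$. By Eq.~(\ref{eq:sum}),
\[
S_n=\sum_{j<n}f_j(z_1)+(T^n\chi)(z_1)-n\ln\mu .
\]
By Eq.~(\ref{eq:limit}), $S_n-S_{n-1}\to\lambda-\ln\mu$ uniformly near $(\beta,y)=(0,0)$. Write this limit as $S_1+\sum_{n\ge2}(S_n-2S_{n-1}+S_{n-2})$ and use $\sum_ip_i=1$. This gives
\[
\lambda=\ln\mu+\sum_ip_i\ell_i+\sum_{n\ge2}\ \sum_{|iuj|=n}p_{iuj}\,(\ell_{iuj}-\ell_{iu}-\ell_{uj}+\ell_u).
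\]
The terms with $i=1$ or $j=1$ vanish. Uniform convergence allows us to take the coefficient of $y^\alpha$ and to differentiate term by term.
\end{proof}

\subsection{Absence of zeros}

At the first order in which a cluster appears, its coefficient is $+1$. This prevents cancellation.

\begin{lemma}\label{lem:zero}
No $Z_w$ has a zero in $\Omega_1$, and Eq.~(\ref{eq:cluster}) holds throughout $\Omega_1$.
\end{lemma}

\begin{proof}
We use induction on the number $m$ of impurities. For $m=0$ we have $Z_w=1$. Suppose that $Z_w$ has no zero whenever $w$ has fewer than $m$ impurities, and fix a compact set $Q\subset\Omega_1$.

On $Q$ we have $(A_1/\mu)^\tau=P+O(\vartheta^\tau)$ for some $\vartheta<1$. Among words with at most $m$ impurities, the $Z_w$ are therefore uniformly bounded on $Q$. Since $P$ has rank one, they also satisfy
\begin{equation}
Z_{u1^\tau v}=Z_uZ_v+O(\vartheta^\tau).
\label{eq:split}
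\end{equation}
A cluster of length $n$ with at most $m$ impurities contains a run of at least $n/m-1$ letters $1$. So all but finitely many such clusters split, at a long run, into two words that each have fewer impurities. A second induction on the number of impurities, using Eq.~(\ref{eq:split}), shows that $|Z_w|$ has a positive lower bound on $Q$, uniformly over the words with fewer than $m$ impurities.

Now let $w=iuj$ be a cluster with at most $m$ impurities, and write $u=u'1^\tau u''$ with $\tau$ maximal. By Eq.~(\ref{eq:split}), the numerator and the denominator of $Y_w$ are both equal to $Z_{iu'}Z_{u''j}Z_{u'}Z_{u''}+O(\vartheta^\tau)$. The denominator is bounded away from zero, so
\[
Y_w=1+O(\vartheta^{|w|/m})\quad\text{on }Q .
\]
There are $O(n^m)$ such clusters of length $n$, and $Q$ is arbitrary. For $|\alpha|=m$, the series in Eq.~(\ref{eq:cluster}) therefore converges uniformly on each compact subset of $\Omega_1$, once finitely many terms are omitted. Its sum is meromorphic, and equals $\lambda_\alpha'$ by the identity theorem.

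By the induction hypothesis, the only factors in this series that can vanish are the numerators $Z_w$ with $m(w)=\alpha$. Thus, at any $\beta\in\Omega_1$,
\[
\operatorname{Res}_\beta\lambda_\alpha'=\sum_{\text{clusters }w:\ m(w)=\alpha}\operatorname{ord}_\beta Z_w .
\]
The derivative of a meromorphic function has no residues, and every order on the right is nonnegative. So all these orders are zero. Removing the initial and final letters $1$ from a word does not change $Z_w$, and the induction is complete.
\end{proof}

\subsection{Dominant eigenvalues of all products}

The passage from zeros to dominant eigenvalues follows Sokal's treatment~\cite{sokal} of the Beraha--Kahane--Weiss theorem. We use the fact that the largest modulus of the roots of a monic polynomial with holomorphic coefficients is continuous and subharmonic~\cite{ransford}.

\begin{lemma}\label{lem:prox}
The domain $\Omega_1$ contains no critical value.
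\end{lemma}

\begin{proof}
Fix a nonempty word $w$ and put $M=A_w$. For any words $u,v$, the functions
\[
n^{-1}\ln|\tr(PA_uM^nA_v)|
\]
are harmonic on $\Omega_1$ by Lemma~\ref{lem:zero}, and they are locally uniformly bounded above. Near $0$ they converge to $\ln|\mu_w|$, by Eq.~(\ref{eq:dist}) and the formula for $\ell_{uw^nv}$. By Harnack's theorem they converge on $\Omega_1$ to a harmonic function $h$, which is independent of $u$ and $v$.

Take a $\beta$ at which the $A_i(\beta)$ are irreducible, and write $P=\mathbf r\,\mathbf l$ as a column times a row. The rows $\mathbf lA_u$ span $\C^d$, and so do the columns $A_v\mathbf r$. Thus finitely many of the traces above give all the entries of $M^n$ in a pair of bases. By Gelfand's formula, the spectral radius of $M$ is $e^h$. This holds at all but finitely many points of $\Omega_1$, and so everywhere by continuity.

Let $D\subset\Omega_1$ be a disc containing a point where $M$ is proximal, and write $h=\re F$ with $F$ holomorphic on $D$. Near that point the dominant eigenvalue of $e^{-F}M$ is holomorphic and has modulus one, so it is constant. This constant is then an eigenvalue throughout $D$. The largest modulus of the remaining $d-1$ eigenvalues is subharmonic, at most $1$, and less than $1$ somewhere. By the maximum principle it is less than $1$ on all of $D$. So $M$ is proximal on $D$, and by connectedness on $\Omega_1$.
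\end{proof}

\begin{lemma}\label{lem:boundary}
The domains $\Omega_1,\dots,\Omega_k$ all equal one domain $\Omega$. The set $\Gamma=V\cap\partial\Omega$ has no isolated point, and none of the $A_i$ is proximal at a point of $\Gamma$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:prox} gives $\Omega_1\subset\Omega_j$ for every $j$. Any letter can play the role of $1$, so the domains coincide. Proximality is an open condition, so it fails on $\Gamma$ for every $A_i$.

Away from the poles of $\lambda_0$, the function $e^{\lambda_0}$ is an eigenvalue of $A_1$, by the identity theorem. It is thus bounded near any pole, which is impossible. So $\lambda_0$ has no poles, and $\mu=e^{\lambda_0}$ is a holomorphic eigenvalue without zeros on all of $V$. The largest modulus of the remaining eigenvalues of $A_1/\mu$ is subharmonic on $V$. It is less than $1$ on $\Omega$ and equal to $1$ on $\Gamma$. An isolated point of $\Gamma$ would be a strict local maximum, contrary to the maximum principle.
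\end{proof}

If $\Gamma$ is empty, then $\Omega=V$, and $V$ contains no critical value. By Lemma~\ref{lem:boundary}, this is the case under (H2).

\section{Analysis based on roots of unity}
\label{sec:roots}

It remains to exclude a curve along which all the matrices lose proximality together, as in the energy band of a weakly disordered chain. Schulz-Baldes~\cite{sb} showed that the low density expansion of the MLE of such a chain has anomalies at rational wave numbers. We approach the corresponding points from inside $\Omega$ and show that a coefficient of second order in the concentration is unbounded there.

\subsection{A sum over pairs of impurities}

\begin{lemma}\label{lem:dilog}
Let $b_s,q_s$, $2\le s\le d$, be holomorphic near $x=0$, with $b_2(0)\ne0$. Let $S\ni2$ be a set of indices and $N\ge1$ an integer. Assume the following.
\begin{itemize}
\item[(i)] For $s\in S$, $q_s(x)=\omega_se^{-\kappa_sx+O(x^2)}$ with $|\omega_s|=1$ and $\kappa_s>0$. For $s\notin S$, $|q_s(0)|<1$.
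\item[(ii)] For integers $n_s$, the relation $\prod_{s\in S}\omega_s^{n_s}=1$ holds exactly when $N$ divides $n_2$ and all other $n_s$ vanish.
\item[(iii)] The functions $h_\tau=1+\sum_sb_sq_s^\tau$, $\tau=0,1,2,\dots$, have no zeros in a fixed half-disc $\{|x|<x_0,\ \re x>0\}$.
\end{itemize}
Then $\sum_\tau\ln|h_\tau(x)|$ is unbounded as $x\to0$ in this half-disc.
\end{lemma}

\begin{proof}
By (ii) and Weyl's theorem, the points $\omega^\tau=(\omega_s^\tau)_{s\in S}$ are equidistributed in the group
\[
G=\{(\zeta_s)_{s\in S}:|\zeta_s|=1,\ \zeta_2^N=1\}.
\]
Let $d\zeta$ be its Haar probability measure, and put $F_\zeta(\xi)=1+\sum_{s\in S}b_s(0)\zeta_se^{-\kappa_s\xi}$. By (i),
\begin{equation}
h_\tau(\xi/\tau)-F_{\omega^\tau}(\xi)\longrightarrow0\qquad(\tau\to\infty)
\label{eq:scale}
\end{equation}
locally uniformly in $\xi\in\C$. Each $F_\zeta$ tends to $1$ as $\re\xi\to\infty$. By (iii) and Hurwitz's theorem, it has no zero in $\re\xi>0$.

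Take the branch of $\ln F_\zeta$ that vanishes at $+\infty$, and let $\psi(\xi)=\int_G\ln F_\zeta(\xi)\,d\zeta$. For large $\re\xi$ we may expand the logarithm. Only the powers of $\zeta_2^N$ survive the integration, so
\[
\psi(\xi)=\frac1N\ln(1-ce^{-N\xi}),\qquad c=(-b_2(0))^N\ne0 .
\]
Since $\psi$ is holomorphic in $\re\xi>0$, we have $|c|\le1$, and the formula holds in the whole half-plane.

Fix $t$ with $|t|=1$ and $\re t>0$. We claim that
\begin{equation}
\lim_{\delta\downarrow0}\ \delta\sum_\tau\ln|h_\tau(\delta t)|
=\re\int_0^\infty\psi(\sigma t)\,d\sigma
=-\re\Big(\frac1{N^2t}\sum_{l\ge1}\frac{c^l}{l^2}\Big).
\label{eq:dilog}
\end{equation}
Let $\varepsilon>0$ be small. By Eq.~(\ref{eq:scale}) and equidistribution, the terms with $\varepsilon\le\tau\delta\le1/\varepsilon$ give in the limit the integral over $[\varepsilon,1/\varepsilon]$. By (i), $|h_\tau(\delta t)-1|\le Ce^{-\gamma\tau\delta}$ for some $\gamma>0$ and all small $\delta$. So the terms with $\tau\delta>1/\varepsilon$ contribute $O(e^{-\gamma/\varepsilon})$.

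For $\tau\delta<\varepsilon$ we need a lower bound on $|h_\tau|$. By Eq.~(\ref{eq:scale}) there is a $\tau_0$ such that the functions $h_\tau(\xi/\tau)$, $\tau\ge\tau_0$, are uniformly bounded on $|\xi|\le4$, and their maxima on $|\xi|\le1$ have a positive lower bound. Hence they have at most $n$ zeros in $|\xi|\le2$, with $n$ independent of $\tau$. Divide by the monic polynomial with these zeros. The quotients are uniformly bounded on $|\xi|\le3$ and have no zeros in $|\xi|\le2$. By Harnack's inequality they are uniformly bounded away from zero on $|\xi|\le1$. If $\tau_0$ is large, (iii) places the removed zeros in $\re\xi\le0$. Therefore
\[
C^{-1}(\re\xi)^n\le|h_\tau(\xi/\tau)|\le C\qquad(|\xi|\le1,\ \re\xi>0,\ \tau\ge\tau_0).
\]
Taking $\xi=\tau\delta t$, we see that the terms with $\tau_0\le\tau<\varepsilon/\delta$ contribute $O(\varepsilon|\ln\varepsilon|)$. Each of the finitely many terms with $\tau<\tau_0$ contributes $O(\delta|\ln\delta|)$. Letting $\varepsilon\to0$ proves Eq.~(\ref{eq:dilog}).

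Finally, $|\sum_lc^l/l^2|\ge|c|\,(2-\pi^2/6)>0$. So the limit in Eq.~(\ref{eq:dilog}) is nonzero for a suitable $t$.
\end{proof}

\subsection{Completion of the proof}

For $d\ge3$, condition (ii) will come from a theorem of Bombieri, Masser and Zannier~\cite{bmz}.
\begin{itemize}
\item[(BMZ)] Let $\mathcal C$ be an irreducible algebraic curve in $(\C^*)^n$, $n\ge2$, on which no nontrivial monomial with integer exponents is constant. Then only finitely many points $x\in\mathcal C$ satisfy two relations $\prod_s x_s^{n_s}=1$ with linearly independent exponent vectors.
\end{itemize}

\begin{lemma}\label{lem:arc}
Under (H1) or (H3), the set $\Gamma$ is empty.
\end{lemma}

\begin{proof}
Suppose not. Under (H3), number the matrices so that the condition holds for $A_1$. In both cases the discriminant of $A_1$ is not identically zero, and $\Gamma$ is infinite. So there is a disc $D\subset V$ meeting $\Gamma$ on which $A_1$ has distinct holomorphic eigenvalues $\eta_1=\mu,\eta_2,\dots,\eta_d$. Let $P_s$ be their projections, and put $q_s=\eta_s/\eta_1$.

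\emph{Step 1: the choice of two impurities.} We find impurities $i,j$ such that, for all $s\ge2$,
\begin{equation}
\tr(P_1A_iP_sA_j)\not\equiv0,\qquad\text{and}\qquad \tr(P_1A_jP_sA_i)\equiv0\ \text{ if }i\ne j .
\label{eq:pair}
\end{equation}
In an eigenbasis of $A_1$, the first trace is $(A_i)_{1s}(A_j)_{s1}$. If $d=2$, irreducibility gives $i,j$ with $(A_i)_{12}\not\equiv0$ and $(A_j)_{21}\not\equiv0$. We take $i=j$ if possible. Otherwise $(A_i)_{21}\equiv0$, and Eq.~(\ref{eq:pair}) again holds.

Under (H3), irreducibility gives an $i$ with $P_sA_iP_{s'}\not\equiv0$ for some $s\ne s'$. The Galois group fixes $A_i$ and permutes the projections doubly transitively. So the same is true for all $s\ne s'$, and we take $j=i$.

Let $\alpha$ be the index with $y^\alpha=p_ip_j$. Only the clusters $i1^\tau j$ and $j1^\tau i$ contribute to $\lambda_\alpha$. If $i\ne j$, the latter have $Y\equiv1$ by Eq.~(\ref{eq:pair}). So Lemma~\ref{lem:zero} gives, on $D\cap\Omega$,
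\begin{equation}
\lambda_\alpha'=\sum_{\tau\ge0}\frac{h_\tau'}{h_\tau},\qquad
h_\tau=Y_{i1^\tau j}=1+\sum_{s\ge2}b_sq_s^\tau,\qquad
b_s=\frac{\tr(P_1A_iP_sA_j)}{\tr(P_1A_i)\tr(P_1A_j)},
\label{eq:second}
\end{equation}
and no $h_\tau$ vanishes there.

\emph{Step 2: multiplicative relations.} Let $d\ge3$. Consider the integer vectors $(n_1,\dots,n_d)$ of sum zero for which $\prod_s\eta_s^{n_s}$ is constant. Their rational span is invariant under the Galois group. A doubly transitive group acts irreducibly on the vectors of sum zero, so this span is either zero or the whole of that space. In the second case a power of $q_2$, and hence $q_2$ itself, is constant. Exchanging $\eta_1$ and $\eta_2$ then gives $q_2=1/q_2$, although $|q_2|<1$ on $D\cap\Omega$.

So the span is zero, and (BMZ) applies to the curve $(q_2,\dots,q_d)$. The numbers $q_s(\beta)$ thus satisfy two independent multiplicative relations only on a discrete subset of $D$. For $d=2$ this statement is trivial.

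\emph{Step 3: the choice of a point.} Remove from $D$ the set just found, the poles of $\lambda_\alpha$, the zeros and poles of the $b_s$, and the critical points of the nonconstant $q_s$. These points do not accumulate in $D$, so by Lemma~\ref{lem:boundary} some points of $\Gamma$ remain. At each of them the set $S=\{s\ge2:|q_s|=1\}$ is nonempty. For $s\in S$ the function $q_s$ is nonconstant, because $|q_s|<1$ on $D\cap\Omega$.

Choose a remaining point at which $S$ has the least size. Then $S$ is the same at all nearby points of $\Gamma$. These accumulate at the chosen point, so the analytic arcs $|q_s|=1$, $s\in S$, coincide near it. Their sides $|q_s|<1$ coincide too, since each contains the nearby points of $\Omega$. This common side is connected and $A_1$ is proximal on it, so it lies in $\Omega$.

Number the eigenvalues so that $2\in S$. Move slightly along the arc to a point where $q_2$ is a root of unity $\omega_2$, of order $N$ say. Use the local coordinate $x$ defined by $q_2=\omega_2e^{-x}$. The arc becomes the imaginary axis, with $\Omega$ on its right, which gives condition (i) of Lemma~\ref{lem:dilog}. By Step 2, every relation among the $\omega_s$ is proportional to $\omega_2^N=1$, which gives (ii). Step 1 gives (iii).

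By Eq.~(\ref{eq:second}), $\sum_\tau\ln|h_\tau|$ differs from $\re\lambda_\alpha$ by a constant on the half-disc. It is therefore bounded near $x=0$. This contradicts Lemma~\ref{lem:dilog}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $V\ni0$ be a bounded simply connected domain that contains a critical value. If $E_V$ were not pluripolar, $\lambda$ would continue meromorphically to $V\times H$ by Lemma~\ref{lem:cross}. Lemmas~\ref{lem:boundary} and~\ref{lem:arc} would then give $\Omega=V$, contrary to Lemma~\ref{lem:prox}. So $E_V$ is pluripolar.

Let $\mathcal E$ be the union of the sets $E_V$ over those $V$ that are interiors of simple polygons with rational vertices and contain both $0$ and a critical value. The union is countable, so $\mathcal E$ is pluripolar. Every simply connected domain that contains $0$ and a critical value contains one of these polygons.
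\end{proof}

\section{Application to examples and disordered chains}
\label{sec:app}

Below, $\mathcal E$ always denotes the exceptional set of the family under discussion.

\subsection{Two examples}

The first numerical example in~\cite{bll} is $A_0\pm\beta B$ with
\[
A_0=\begin{pmatrix}3&0.3\\2&0.2\end{pmatrix},\qquad B=\begin{pmatrix}3&2\\6&5\end{pmatrix}.
\]

\begin{corollary}\label{cor:example}
For this family the radius of convergence is at least $2/5$ for every probability of the plus sign. It equals $2/5$ outside a set of probabilities of Hausdorff dimension zero.
\end{corollary}

\begin{proof}
Put $L=A_0-\frac25B$ and $J=B-4I+\frac{185}{172}L$. Direct computation gives
\[
L^2=\tfrac{86}{25}I,\qquad LJ+JL=0,\qquad J^2=b^2I,\quad b^2=\tfrac{3103}{344}<16 .
\]
In a suitable basis, therefore, $L=\frac{\sqrt{86}}5\sigma_z$ and $J=b\sigma_x$, where $\sigma_x,\sigma_z$ are the Pauli matrices. So the family is irreducible, and $\beta=2/5$ is critical.

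For $|t|<2/5$, put $\delta=t+2/5$, so that $\re(1/\delta)>5/4$. Then
\[
M:=\frac{A_0+tB}{\delta}=4I+b\sigma_x+\zeta\sigma_z,\qquad
\zeta=\frac{\sqrt{86}}5\Big(\frac1\delta-\frac{185}{172}\Big),\qquad\re\zeta>0,
\]
and
\[
M\sigma_zM^*=(16-b^2+|\zeta|^2)\,\sigma_z+2(\re\zeta)(4I+b\sigma_x).
\]
The last term is positive definite. So $M$ sends each row $(1,z)$ with $|z|\le1$ to a nonzero multiple of a row $(1,z')$ with $|z'|<1$. Every product of such matrices does the same. By the Schwarz lemma it has an attracting fixed point, so it is proximal. Hence $R_*=2/5$, and Theorem~\ref{thm:main} applies.
\end{proof}

The valley near $\beta=0.42$ in the simulations of~\cite{bll} lies just outside this disc. If one sign has probability one, $\lambda$ is the logarithm of an eigenvalue of $A_0+tB$, with $t=\pm\beta$. Its nearest singularities are the zeros of the discriminant $52t^2+12t+256/25$, which have modulus $8/(5\sqrt{13})\approx0.444$. So the two endpoints of $\Delta$ belong to $\mathcal E$.

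In the $3\times3$ example of the direct expansion in~\cite{bll},
\[
A_0=\begin{pmatrix}3&0.3&0.3\\2&0.2&0.2\\4&0.4&0.4\end{pmatrix},\qquad
B=\begin{pmatrix}5&2&1\\2&1&3\\3&1&4\end{pmatrix},
\]
and
\[
\det(\beta xI-A_0-\beta B)=\beta^2\big[\beta(x-2)(x^2-8x+3)-(3.6x^2-8.3x+7.8)\big].
\]
The cubic has three real roots and the quadratic has none. They are coprime, so the characteristic polynomial is irreducible over $\C(\beta)$. In particular, $A_0$ and $B$ have no common invariant subspace. There is one real eigenvalue for small $\beta>0$ and there are three for large $\beta$. The discriminant thus changes sign and is not a square, so the Galois group is $S_3$. Condition (H3) holds, and the radius is $R_*$ for all $p\notin\mathcal E$.

\subsection{Closed forms}

The example that is solved exactly in~\cite{bll} consists of matrices of rank one. For a finite family of rank one matrices, the product telescopes and
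\[
\lambda=\tfrac12\sum_{i,j}p_ip_j\ln\tr(A_iA_j)
\]
up to an additive constant, so $\lambda'$ is rational. The situation changes if the rank is one only at $\beta=0$.

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main}(b), suppose that for some $i$ the matrix $A_i(0)$ has rank one, while $A_i(\beta)$ has at least two nonzero eigenvalues for some $\beta$. Then, for $p\in\Delta\setminus\mathcal E$, the function $\lambda(\cdot,p)$ satisfies no nontrivial linear differential equation with polynomial coefficients.
\end{corollary}

\begin{proof}
Where $A_i$ is proximal, the ratio of its second largest eigenvalue modulus to its largest is subharmonic and less than $1$. If $A_i$ were proximal outside a finite set, this ratio would be constant by Liouville's theorem for subharmonic functions. It would then be zero, contrary to the assumption. So there are infinitely many critical values.

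A solution of such an equation that is holomorphic at $0$ continues to every simply connected domain that contains $0$ and avoids a certain finite set of nonzero points. One of these domains contains a critical value, so $p\in\mathcal E$.
\end{proof}

This applies to both examples above. It also applies to the random Fibonacci sequence $x_{n+1}=x_n\pm\beta x_{n-1}$, for almost every probability of the plus sign.

\subsection{The Ising chain in a random field}

The strong coupling expansion of the Ising chain in~\cite{bll} uses the matrices
\[
A_i(\epsilon)=\begin{pmatrix}1&\epsilon\\\epsilon x_i&x_i\end{pmatrix},
\]
with $\epsilon$ in the role of $\beta$. Let the field take finitely many values, so that $x_1,\dots,x_k\in(0,1)$ are distinct. Put $x=\max_ix_i$ and
\[
\epsilon_*=\frac{1-x}{2\sqrt x}.
\]
For $\epsilon\ne0,\pm1$, the matrix $A_1A_2^{-1}$ is diagonal and not scalar, while $A_1$ preserves neither coordinate axis. So the family is irreducible.

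If $|\epsilon|<\epsilon_*$ and $|z|\le x^{-1/2}$, then
\[
|g_i(z)|=\Big|\frac{\epsilon+x_iz}{1+\epsilon x_iz}\Big|\le\frac{|\epsilon|+\sqrt x}{1-|\epsilon|\sqrt x}<x^{-1/2},
\]
so every product is proximal. The matrix with $x_i=x$ has real trace and discriminant $(1-x)^2+4x\epsilon^2$. Every purely imaginary $\epsilon$ with $|\epsilon|\ge\epsilon_*$ is therefore critical. For $p\notin\mathcal E$, the series for the free energy has radius exactly $\epsilon_*$, and it continues to no simply connected domain that meets these two half-lines. For the uniform chain they are only branch cuts.

\subsection{The Anderson--Bernoulli chain}

Consider the operator $\psi_n\mapsto\psi_{n+1}+\psi_{n-1}+U_n\psi_n$ on $\ell^2(\mathbb Z)$. The $U_n$ are independent and take distinct real values $v_1,\dots,v_k$ with positive probabilities $p_1,\dots,p_k$. The spectrum is almost surely $\Sigma=\bigcup_i[v_i-2,v_i+2]$~\cite{cl}. Let $\mathcal N_p$ be the integrated density of states.

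\begin{corollary}\label{cor:ids}
Fix distinct $v_1,\dots,v_k$, with $k\ge2$. For all $p$ outside a pluripolar set, $\mathcal N_p$ is not real analytic at any point of $\Sigma$.
\end{corollary}

\begin{proof}
The transfer matrices at energy $1/\beta$, multiplied by $\beta$, are
\[
A_i(\beta)=\begin{pmatrix}1-\beta v_i&-\beta\\\beta&0\end{pmatrix}.
\]
They satisfy Eq.~(\ref{eq:stand}) and (H1). For $\beta\ne0$, the only invariant lines of $A_1-A_2$ are the coordinate axes, and $A_1$ preserves neither. So the family is irreducible.

The Thouless formula~\cite{cl} states that the MLE at a complex energy $E'$ is $\int\ln|E'-E|\,d\mathcal N_p(E)$. Hence
\[
\lambda'(\beta,p)=-\int\frac{E\,d\mathcal N_p(E)}{1-\beta E}.
\]
The right side is holomorphic near $0$ and in the upper half-plane.

Suppose that $\mathcal N_p$ is real analytic near $E_0\in[v_i-2,v_i+2]$. Moving $E_0$ slightly, we may assume $E_0\ne0$. By deforming the path of integration near $E_0$, we continue $\lambda'$ to the union of the upper half-plane with two small disjoint discs around $0$ and $1/E_0$. This domain is simply connected, so $\lambda$ continues to it as well. But $A_i(1/E_0)$ is not proximal. Therefore $p\in\mathcal E$.
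\end{proof}

The corollary holds at arbitrarily weak coupling, where the bound of~\cite{bd} gives no obstruction to analyticity. It may be compared with Bourgain's theorem~\cite{bourgain} for the symmetric Bernoulli potential. There, certain small couplings give any prescribed finite degree of smoothness in the bulk of the band.

\section{Discussion}
\label{sec:dis}

For irreducible finite families satisfying (H1), (H2) or (H3), and for almost all probabilities, we have determined the simply connected domains to which the expansion of the MLE continues. They depend only on which matrices can occur. The dependence on the probabilities seen in~\cite{bll} concerns the accuracy of a sixth order truncation. In the two examples treated above, it cannot come from a radius of convergence that varies continuously.

Neither irreducibility nor finiteness can simply be dropped. For the matrices $\operatorname{diag}(1,\pm\beta)$ we have $\lambda\equiv0$, although $\beta=1$ is critical. If the random sign in the Fibonacci sequence is replaced by a uniform phase, then $\lambda$ is invariant under rotations of $\beta$ and so is constant, although $\beta=1/4$ is critical.

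Two problems remain. The first is whether $\mathcal E$ can contain a point with all $p_i>0$. We know of no example, but the method does not decide any prescribed $p$. For equal probabilities in Corollary~\ref{cor:example}, we have proved only that the radius is at least $2/5$.

The second is whether irreducibility alone suffices when $d\ge3$. By Lemma~\ref{lem:boundary}, the only case left is that of a boundary $\Gamma$ along which all the matrices lose proximality together. Lemma~\ref{lem:dilog} is false without a restriction on the multiplicative relations, as Euler's identity $\prod_{\tau\ge0}(1+q^{\tau+1})(1-q^{2\tau+1})=1$ shows. A proof along the present lines would therefore have to go beyond the second order in the concentration.

\end{document}
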